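# Positive definiteness of the exact generalized Hessian in nuclear norm regularized and semidefinite matrix least squares problems

Claude

*Autonomous unpublished manuscript*

**Abstract** For the inner subproblems of the partial proximal point algorithm, constraint nondegeneracy is known to be equivalent to the positive definiteness of a chain rule substitute for the generalized Hessian. We ask whether the same is true of Clarke's generalized Hessian itself. It is true when the proximal center is within an explicit distance of a nonempty bounded solution set, and false in general. The extent of the failure is limited by topology. Let $k\ge1$ be the number of singular values at the threshold (zero eigenvalues, in the semidefinite case), and let $c$ be the codimension of the span of the data matrices on the corresponding symmetric $k\times k$ block. If the generalized Hessian is positive definite, then nondegeneracy fails in at most $2c^2+2c\log_2(2k)$ dimensions. For $c=1$ we characterize positive definiteness completely, and for $k\ge2$ the largest possible failure is exactly one plus the Radon–Hurwitz number of $k/2$. Deciding positive definiteness is $\forall\mathbb R$-complete, even with $k=2$ and one equality constraint.

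## 1 Introduction

We write $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_2$ for the Frobenius, nuclear and operator norms on $\Re^{p\times q}$. The space of real symmetric $n\times n$ matrices is $\mathscr S^n$, and $\Pi$ is the metric projector onto its positive semidefinite cone. Given linear maps $\mathscr A$ and $\mathscr B$ with values in $\Re^m$ and $\Re^s$, and $\rho>0$, consider the problems

$$\min_{X\in\Re^{p\times q}}\Big\{\tfrac12\|\mathscr A(X)-b\|^2+\rho\|X\|_*+\langle C,X\rangle:\ \mathscr B(X)=d\Big\},\tag{1}$$

$$\min_{X\in\mathscr S^n}\Big\{\tfrac12\|\mathscr A(X)-b\|^2+\langle C,X\rangle:\ \mathscr B(X)=d,\ X\succeq0\Big\}.\tag{2}$$

Jiang, Sun and Toh [13] solve both by a partial proximal point algorithm (PPA). Put $\widehat{\mathscr A}=(\mathscr A;\mathscr B)$, $\widehat b=(b;d)$ and $T=\mathrm{Diag}(I_m,0_s)$. The inner subproblem with center $X$ and parameter $\sigma>0$ is to minimize over $\Re^{m+s}$ the convex function

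$$\varphi(y)=\tfrac12\langle y,Ty\rangle+\frac1{2\sigma}\|\mathscr P(W(y))\|^2-\langle\widehat b,y\rangle,\qquad W(y)=X-\sigma(C-\widehat{\mathscr A}^*y).\tag{3}$$

For (1), $\mathscr P$ is soft thresholding of the singular values at level $\rho\sigma$. For (2), $\mathscr P=\Pi$. Throughout, we assume that $\varphi$ has a minimizer $\bar y$. Then $\overline X=\mathscr P(W(\bar y))$ is the proximal point of $X$.

The gradient $\nabla\varphi$ is Lipschitz. The *generalized Hessian* $\partial^2\varphi(\bar y)$ is the convex hull of the limits of its derivatives at points tending to $\bar y$. We call this set positive definite if all its elements are. This is the regularity hypothesis in the semismooth Newton theorem of Qi and Sun [17]. It is also equivalent to local Lipschitz dependence of the multiplier $\bar y$ on $(b,d)$.

Because $\partial^2\varphi$ is difficult to compute, the analysis in [13], following Zhao, Sun and Toh [20], uses the substitute

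$$\hat\partial^2\varphi(y)=T+\sigma\widehat{\mathscr A}\,\partial\mathscr P(W(y))\,\widehat{\mathscr A}^*.$$

By [13, Proposition 3 and Section 4], $\hat\partial^2\varphi(\bar y)$ is positive definite exactly when constraint nondegeneracy holds at $\overline X$. Nondegeneracy means the vanishing of the *defect*

$$\delta:=s-\dim\mathscr B(\mathscr T(\overline X)),\tag{4}$$

where $\mathscr T(\overline X)$ is the tangent space at $\overline X$ to the matrices of the same rank. In particular, $\delta=0$ implies that $\partial^2\varphi(\bar y)$ is positive definite.

We study the converse: *how degenerate can a subproblem be if its exact generalized Hessian is positive definite?* Some degeneracy is possible. In (1), take $m=0$, $C=0$, $d=0$, $X=\rho\sigma I_2$ and

$$\mathscr B^*y=\begin{bmatrix}y_1&y_2\\y_2&-y_1\end{bmatrix}.$$

Then $\varphi(y)=\sigma\|y\|^2/2$ near $\bar y=0$, although $\overline X=0$ and $\delta=2$. With $k$ and $c$ as in the abstract (see (8) for the definitions), our results for both (1) and (2) are as follows.

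- If the solution set is nonempty and bounded, the converse holds for all but finitely many subproblems of a PPA run converging to a solution (Theorem 1).
- In general, positive definiteness implies $\delta\le2c^2+2c\log_2(2k)$. For $c=1$ and $k\ge2$, the exact maximum of $\delta$ is given by the Radon–Hurwitz function (Theorem 2).
- For $c=1$, there is a necessary and sufficient condition for positive definiteness (Theorem 3).
- Testing positive definiteness is complete for the universal theory of the reals, and so is coNP-hard (Theorem 4). By contrast, given $\overline X$, testing the substitute is a rank computation.

Chan and Sun [6] characterized the nonsingularity of the exact Clarke Jacobian of the full KKT map in semidefinite programming. There the argument of the projector ranges over the whole matrix space, so the chain rule is exact. In (3) it ranges only over an affine subspace. Im, Jung, Torregrosa-Belén and Wolkowicz [12] relate degeneracy to singular Newton matrices built by the chain rule, and Feng, Ding and Li [8] design a Newton method that does not need all generalized Jacobians to be nonsingular. We know of no earlier treatment of the converse above.

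The polyhedral analogue of our question is the injectivity of a ReLU layer $y\mapsto(A^Ty)_+$. It was characterized by Puthawala et al. [16] and shown to be coNP-complete by Froese, Grillo and Skutella [9]. In the polyhedral setting the defect cannot exceed $c$ (Remark 1), so its growth with $k$ is a matrix phenomenon.

Section 2 puts the two problems in a common form. Section 3 proves Theorems 1–3, and Section 4 proves Theorem 4. Section 5 gives the extremal examples and a random family with defect of order $n^2$. Section 6 concludes.

## 2 Preliminaries

Let $M\in\mathscr S^n$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $q_i$. Define a self-adjoint operator $\Omega_M$ on $\mathscr S^n$ by

$$\langle H,\Omega_MH\rangle=\sum_{i,j}\omega(\lambda_i,\lambda_j)(q_i^THq_j)^2,\qquad\omega(a,b)=\frac{a_++b_+}{|a|+|b|},\quad\omega(0,0)=0.$$

Note that $\Omega_MH=0$ if and only if $H\,\Pi(M)=0$. If the columns of $E$ form an orthonormal basis of $\ker M$, the directional derivative of $\Pi$ is [19]

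$$\Pi'(M;H)=\Omega_MH+E\,\Pi(E^THE)E^T.\tag{5}$$

**Lemma 1.** *Let $M_j\to M$, where $M$ has $r<n$ positive eigenvalues. Every limit point of $\Omega_{M_j}$ is $\succeq\Omega_M$. If $\lambda_{r+1}(M_j)\le0$ for all $j$, then $\Omega_{M_j}\to\Omega_M$.*

*Proof.* Pass to a subsequence along which the eigenvectors and the weights converge. Since $\omega$ is continuous away from the origin, the limiting weights are those of $M$, except possibly for pairs of zero eigenvalues. For these pairs the limits are nonnegative, and they are zero under the second hypothesis. ∎

For (2), put $M(y)=W(y)$ and $\mathscr L=\widehat{\mathscr A}^*$. For (1), put

$$M(y)=\Xi(W(y))-\rho\sigma I,\qquad\mathscr L=\Xi\circ\widehat{\mathscr A}^*,\qquad\Xi(W)=\begin{bmatrix}0&W\\W^T&0\end{bmatrix}.$$

In both cases $M(y+h)=M(y)+\sigma\mathscr Lh$ and $\|\mathscr P(W(y))\|=\|\Pi(M(y))\|$. Let $E_y$ be an orthonormal basis matrix of $\ker M(y)$, and define

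$$\mathscr V_y^0=T+\sigma\mathscr L^*\Omega_{M(y)}\mathscr L,\qquad\mathscr C_yh=E_y^T(\mathscr Lh)E_y.\tag{6}$$

For (1), $\mathscr V_y^0$ is the Newton matrix chosen in [13, (43)]. By (5),

$$(\nabla\varphi)'(y;h)=\mathscr V_y^0h+\sigma\mathscr C_y^*\Pi(\mathscr C_yh).\tag{7}$$

We omit the subscript when $y=\bar y$, and set

$$r=\operatorname{rank}\overline X,\quad k=\dim\ker M(\bar y),\quad L=\operatorname{range}\mathscr C\subseteq\mathscr S^k,\quad c=\dim L^\perp,\quad N=\ker\mathscr V^0.\tag{8}$$

If $k=0$, then $\varphi$ is smooth near $\bar y$ with Hessian $\mathscr V^0$ at $\bar y$. We therefore assume $k\ge1$, so that $\lambda_{r+1}(M(\bar y))=0$.

For (1), we take $E=(U_0;V_0)/\sqrt2$, where $U_0$ and $V_0$ contain the singular vectors of $W(\bar y)$ for the singular value $\rho\sigma$. For (2), we put $U_0=V_0=E$. In both cases

$$L^\perp=\{Y\in\mathscr S^k:\ \widehat{\mathscr A}(U_0YV_0^T)=0\}.\tag{9}$$

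A vector $h$ lies in $N$ exactly when $Th=0$ and $(\mathscr Lh)\Pi(M(\bar y))=0$. Equivalently, $h=(0;\xi)$ and $H=\mathscr B^*\xi$ satisfies $\overline X^TH=0$ and $H\overline X^T=0$. These equations define $\mathscr T(\overline X)^\perp$, so

$$\dim N=\delta.$$

Call $y$ *regular* if $M(y)$ has the largest rank attained by $M(\cdot)$. Regular points are dense, and a line through a regular point contains only finitely many irregular points. At a regular point $\mathscr C_y=0$, since otherwise a small perturbation of $y$ would increase the rank. By (7) and Lipschitz continuity, $\nabla\varphi$ is then differentiable at $y$ with derivative $\mathscr V_y^0$.

**Proposition 1.** *The following conditions are equivalent:*

*(a) $\partial^2\varphi(\bar y)$ is positive definite.*

*(b) For some $\mu>0$, $\mathscr V_y^0\succeq\mu I$ at all regular $y$ near $\bar y$.*

*(c) $\varphi$ is strongly convex near $\bar y$.*

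*(d) The minimizer of $\varphi$ exists, is unique and is Lipschitz in $\widehat b$ near the given data.*

*Proof.* Limits of $\mathscr V_y^0$ along regular points tending to $\bar y$ belong to $\partial^2\varphi(\bar y)$, so (a) implies (b). Integrating along segments from regular points, and using density, gives (c).

Under (c), a small linear perturbation of $\varphi$ has a unique minimizer, which lies in the region of strong convexity. Strong monotonicity of $\nabla\varphi$ then gives (d).

Finally, each $y$ is the minimizer for the data $\widehat b+\nabla\varphi(y)$. Thus (d) gives $\|\nabla\varphi(y)-\nabla\varphi(y')\|\ge\mu\|y-y'\|$ near $\bar y$ for some $\mu>0$. The Hessians there are symmetric and positive semidefinite, so they are $\succeq\mu I$, and (a) follows. ∎

## 3 The generalized Hessian of the inner subproblems

### 3.1 Subproblems near a bounded solution set

**Lemma 2.** *Every $\mathscr V\in\partial^2\varphi(\bar y)$ satisfies $\mathscr V\succeq\mathscr V^0$. If $\bar y$ is not a local minimizer of $\lambda_{r+1}(M(\cdot))$, then $\mathscr V^0\in\partial^2\varphi(\bar y)$. This is the case whenever $L^\perp$ contains no nonzero positive semidefinite matrix.*

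*Proof.* By (7), $\nabla^2\varphi(y)\succeq\mathscr V_y^0$ wherever the left side exists. Lemma 1 gives the first claim.

Suppose that $y_j\to\bar y$ and $\lambda_{r+1}(M(y_j))<0$. For large $j$ the matrix $M(y_j)$ is nonsingular, and $\nabla^2\varphi(y_j)=\mathscr V^0_{y_j}\to\mathscr V^0$ by Lemma 1.

Under the last hypothesis, separation gives $h$ with $\mathscr Ch\prec0$. For small $t>0$,

$$\lambda_{r+1}(M(\bar y+th))=t\sigma\lambda_1(\mathscr Ch)+o(t)<0.\qquad∎$$

Define the margin of dual feasibility by

$$\gamma=\rho-\min_y\|C-\widehat{\mathscr A}^*y\|_2\ \text{ for (1)},\qquad\gamma=\sup_y\lambda_{\min}(C-\widehat{\mathscr A}^*y)\ \text{ for (2)}.$$

For example, $\gamma=\rho$ in (1) when $C=0$. This covers the low rank approximation problems with fixed entries in [13].

**Theorem 1.** *Suppose that the solution set $\mathscr X^*$ of (1) or (2) is nonempty and bounded. Then $\gamma>0$. If*

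$$\|X-\overline X\|_2<\sigma\gamma,\tag{10}$$

*then $\mathscr V^0$ is the least element of $\partial^2\varphi(\bar y)$, and the conditions of Proposition 1 are equivalent to constraint nondegeneracy.*

*Condition (10) holds whenever $\operatorname{dist}(X,\mathscr X^*)<\sigma\gamma$. For a PPA run with parameters $\sigma_j\ge\sigma_0>0$ that converges to a solution, it fails only finitely often. For the exact PPA started at $X^0$, it fails at most $\operatorname{dist}(X^0,\mathscr X^*)^2/(\sigma_0\gamma)^2$ times.*

*Proof.* By the minimax theorem, in the two cases respectively,

$$\gamma=\min\{\rho+\langle C,\Delta\rangle:\ \widehat{\mathscr A}\Delta=0,\ \|\Delta\|_*\le1\},$$

$$\gamma=\inf\{\langle C,\Delta\rangle:\ \widehat{\mathscr A}\Delta=0,\ \Delta\succeq0,\ \operatorname{Tr}\Delta=1\}.$$

If $\gamma\le0$, a minimizing $\Delta$ is nonzero and $X^*+t\Delta\in\mathscr X^*$ for all $X^*\in\mathscr X^*$ and $t\ge0$. Hence $\gamma>0$.

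Suppose that $L^\perp$ contains $Y\succeq0$ with $\operatorname{Tr}Y=1$, and put $\Delta=U_0YV_0^T$. Then $\|\Delta\|_*=1$, $\widehat{\mathscr A}\Delta=0$ and $\langle\overline X,\Delta\rangle=0$. Moreover, $\langle W(\bar y),\Delta\rangle$ equals $\rho\sigma$ for (1) and $0$ for (2). Therefore

$$\|X-\overline X\|_2\ge\langle X-\overline X,\Delta\rangle=\langle W(\bar y),\Delta\rangle+\sigma\langle C,\Delta\rangle\ge\sigma\gamma.$$

Under (10) there is no such $Y$, so Lemma 2 applies. The equivalence follows from $\dim\ker\mathscr V^0=\delta$.

For every $X^*\in\mathscr X^*$, the proximal point satisfies

$$\|X-\overline X\|^2\le\|X-X^*\|^2-\|\overline X-X^*\|^2.$$

This gives the distance criterion and hence the claim for convergent runs. Summing it along an exact run gives the count. ∎

Section 5.1 shows that neither boundedness nor the strictness of (10) can be dropped.

### 3.2 Bounds on the defect

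Suppose that $\partial^2\varphi(\bar y)$ is positive definite, and let $H=\mathscr Ch$ with $0\ne h\in N$. By Proposition 1, $\nabla\varphi$ is strongly monotone near $\bar y$. Apply this at the points $\bar y+\varepsilon(g+th)$ and $\bar y+\varepsilon g$, rescale, and let $\varepsilon\downarrow0$. Using (7) and $\mathscr V^0h=0$, we obtain $\mu>0$ such that

$$\langle H,\Pi(G+tH)-\Pi(G)\rangle\ge\mu t\qquad\text{for all }G\in L,\ t>0.\tag{11}$$

In particular $H\ne0$, so $\mathscr C$ is injective on $N$. The main observation is that (11) forces $H$ to have almost full rank when $c$ is small. Below, $P_F$ denotes the orthogonal projector onto a subspace $F$.

**Lemma 3.** *Let $L\subseteq\mathscr S^k$ be any subspace of codimension $c$, and let $H$ satisfy (11).*

*(a) If $Z-I\in L$ and $F\supseteq\operatorname{range}Z$, then $2\|HP_F\|^2\ge\mu$.*

*(b) $\dim\ker H<c$.*

*Proof.* (a) The matrix $G=Z-I$ leaves $F$ invariant and equals $-I$ on $F^\perp$. In an eigenbasis adapted to this splitting, the $F^\perp\times F^\perp$ block contributes nothing to (5). Hence

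$$\mu\le\langle H,\Pi'(G;H)\rangle\le\|H\|^2-\|P_{F^\perp}HP_{F^\perp}\|^2\le2\|HP_F\|^2.$$

(b) If $c=0$, then (a) with $Z=0$ is a contradiction. Let $c\ge1$, and suppose that $\ker H$ contains orthonormal vectors $v_1,\dots,v_c$.

Rank one matrices span $\mathscr S^k$. So the tuples $(x_1,\dots,x_c)$ for which the matrices $x_ix_i^T$ span $\mathscr S^k/L$ form a nonempty Zariski open set, which is dense. For each such tuple there are scalars $t_i$ with $\sum_it_ix_ix_i^T-I\in L$. Thus (a) applies to $F=\operatorname{span}\{x_1,\dots,x_c\}$. Letting $x_i\to v_i$ gives $HP_F\to0$, a contradiction. ∎

It remains to bound the dimension of a real matrix space with small nullities. Topological bounds for such spaces have a long history; see [2, 7]. The next proof is a K-theoretic Euler class calculation in the spirit of Atiyah [3].

**Lemma 4.** *Let $1\le c\le k$. If every nonzero member of a $\delta$-dimensional space of real $k\times k$ matrices has nullity less than $c$, then $\delta\le2c^2+2c\log_2(2k)$.*

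*Proof.* Assume $\delta\ge1$. Let $\mathbb P=\mathbb{RP}^{\delta-1}$ be the projectivization of the space, with complexified tautological line bundle $\ell$. Let $\mathbb G$ be the Grassmannian of complex $c$-planes in $\mathbb C^k$, with tautological bundle $S$. We use the following facts from complex K-theory.

- In $K(\mathbb P)$ we have $\ell^2=1$, and $1-\ell$ has additive order $2^{\lfloor(\delta-1)/2\rfloor}$ [1].
- Write formally $S=\sum_{i=1}^c(1+u_i)$. Then $K(\mathbb G)$ is the ring of integer symmetric polynomials in the $u_i$, modulo the complete symmetric polynomials of degree greater than $k-c$. Also $K(\mathbb P\times\mathbb G)=K(\mathbb P)\otimes K(\mathbb G)$ [14, Chapter IV].

In particular, the Schur polynomials $s_\lambda(u)$ with at most $c$ rows and $\lambda_1\le k-c$ form a $\mathbb Z$-basis of $K(\mathbb G)$, and the other Schur polynomials vanish.

By hypothesis, the bundle map $\ell\otimes S\to\mathbb C^k$ given by $H\otimes v\mapsto Hv$ is nowhere zero. It is a section of the dual of $(\ell\otimes S)^{\oplus k}$, and its Koszul complex is exact. Hence $e_+-\ell e_-=0$, where $e_+$ and $e_-$ are the sums of the even and odd exterior powers of $S^{\oplus k}$. Restricting to a point of $\mathbb P$ gives $e_+=e_-$. Therefore

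$$(1-\ell)\otimes e_+=0,\qquad 2e_+=\prod_{i=1}^c(2+u_i)^k=\sum_\lambda2^{ck-|\lambda|}s_{\lambda'}(1^k)\,s_\lambda(u),$$

where the last equality is the dual Cauchy identity.

Take $\lambda$ to be the rectangle with $c$ rows of length $k-c$. Its coefficient in $e_+$ is $2^{c^2-1}D$, where by the hook content formula

$$D=s_{\lambda'}(1^k)=\prod_{i=0}^{c-1}\binom{k+i}{c}\Big/\binom{c+i}{c}$$

is a positive integer. It follows that $2^{\lfloor(\delta-1)/2\rfloor}$ divides $2^{c^2-1}D$. By Kummer's theorem, a power of two dividing $\binom{k+i}{c}$ is at most $k+i\le2k$. Thus

$$\lfloor(\delta-1)/2\rfloor\le c^2-1+c\log_2(2k),$$

which gives the claim. ∎

For a positive integer $j=2^{4a+e}j'$ with $j'$ odd and $0\le e\le3$, the Radon–Hurwitz number is $\mathrm{RH}(j)=8a+2^e$. Put $\mathrm{RH}(k/2)=0$ for odd $k$. Adams, Lax and Phillips [2] proved that $\mathrm{RH}(k/2)+1$ is the largest dimension of a subspace of $\mathscr S^k$ whose nonzero members are all nonsingular.

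**Theorem 2.** *Suppose that $\partial^2\varphi(\bar y)$ is positive definite. Then*

$$\delta\le\min\big\{2c^2+2c\log_2(2k),\ k\sqrt{2c}\big\}.\tag{12}$$

*If $c=1$, then*

$$\delta\le\mathrm{RH}(k/2)+1.\tag{13}$$

*For every $k\ge2$, equality in (13) is attained for both (1) and (2).*

*Proof.* The space $\mathscr C(N)$ has dimension $\delta$, and by Lemma 3(b) its nonzero members have nullity less than $c$. This gives $\delta=0$ when $c=0$, and (13) when $c=1$. For $1\le c\le k$, the first bound in (12) is Lemma 4. For $c>k$, it follows from $\delta\le k(k+1)/2$.

The set $\{Z\succeq0:Z-I\in L\}$ is nonempty and is defined by $c$ linear equations. By Pataki's rank bound [15], it contains a matrix of rank $t$ with $t(t+1)/2\le c$. Let $F$ be its range. By Lemma 3(a), $h\mapsto(\mathscr Ch)P_F$ is injective on $N$. Hence $\delta\le kt\le k\sqrt{2c}$.

Instances attaining (13) are constructed in Section 5.1. ∎

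For $c=1$ and $k=2,4,8,16,32$, the largest defects are thus $2,3,5,9,10$. For every odd $k\ge3$, the largest defect is $1$.

**Remark 1.** Replace the semidefinite cone by the nonnegative orthant. A subspace of $\Re^k$ of codimension $c$ contains a vector equal to $-1$ outside some $c$ coordinates. The argument of Lemma 3(a) then gives $\delta\le c$, whatever the value of $k$.

### 3.3 A complete criterion in codimension one

By Theorem 2, $c=1$ is the first case in which the converse can fail. For a subspace $R\subseteq\Re^k$, let $H|_R$ denote the restriction of the quadratic form $H$ to $R$.

**Theorem 3.** *Suppose that $L^\perp=\operatorname{span}\{Y\}$ with $Y\ne0$, and that $\delta\ge1$. Then $\partial^2\varphi(\bar y)$ is positive definite if and only if both of the following hold:*

*(a) $\bar y$ is a local minimizer of $\lambda_{r+1}(M(\cdot))$.*

*(b) $(\mathscr Ch)|_R$ is nonsingular for every $0\ne h\in N$ and every subspace $R\supseteq\operatorname{range}Y$.*

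For (1), condition (a) says that $\bar y$ locally minimizes the $(r+1)$st singular value of $W(y)$. If $Y$ is nonsingular, condition (b) only requires each such $\mathscr Ch$ to be nonsingular.

*Proof.* The annihilator of $L|_R$ consists of the multiples of $Y$ whose range lies in $R$. Thus $L|_R$ has codimension one if $R\supseteq\operatorname{range}Y$, and otherwise it contains every quadratic form on $R$.

"⇒". Since $\mathscr V^0$ is singular, Lemma 2 gives (a). Let $R\supseteq\operatorname{range}Y$. Then $P_{R^\perp}\in L$, so we may replace $G$ in (11) by $G-\tau P_{R^\perp}$. By homogeneity and (5), as $\tau\to\infty$,

$$\Pi(G-\tau P_{R^\perp})\to\Pi'(-P_{R^\perp};G)=\Pi(G|_R)\oplus0.$$

The same holds with $G+tH$ in place of $G$. Hence (11) holds for $H|_R$ and $L|_R$, and Lemma 3(b) gives (b).

"⇐". Suppose that positive definiteness fails. By Proposition 1 and compactness, there are regular points $y_j\to\bar y$ and a unit vector $h$ such that

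$$\langle h,\mathscr V_{y_j}^0h\rangle\to0.\tag{14}$$

Lemma 1 gives $h\in N$. By (b), $\mathscr Ch$ is nonsingular, so $M(\bar y+th)$ is nonsingular for small $t\ne0$. Therefore $M$ is nonsingular at all regular points. Together with (a), this shows that $\tau_j:=\lambda_{r+1}(M(y_j))$ is positive for large $j$. Also $\tau_j\to0$.

Pass to a subsequence along which the eigenvectors of $M(y_j)$ converge, say to $q_1,q_2,\dots$, and each ratio $\lambda_i(M(y_j))/\tau_j$ with $i>r$ converges in $[-\infty,1]$. Let $J$ be the set of indices $i>r$ with a finite limit. Then $r+1\in J$. The vectors $q_i$, $i\in J$, span a subspace of $\ker M(\bar y)$, which we identify through $E$ with a subspace $R\subseteq\Re^k$.

For $i\in J$, the weights $\omega(\tau_j,\lambda_i(M(y_j)))$ stay bounded away from zero. So (14) gives $q_{r+1}^T(\mathscr Lh)q_i=0$ for all $i\in J$, and $(\mathscr Ch)|_R$ is singular. By (b), $R$ does not contain $\operatorname{range}Y$. We can therefore choose $g$ with $\sigma(\mathscr Cg)|_R=-2I$.

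Now restrict the matrix

$$\tau_j^{-1}M(y_j+\tau_jg)=\tau_j^{-1}M(y_j)+\sigma\mathscr Lg$$

to the span of the eigenvectors of $M(y_j)$ with indices greater than $r$. Its $J\times J$ block is $\preceq(-1+o(1))I$. The eigenvalues of the complementary diagonal block tend to $-\infty$, and the off-diagonal block is bounded. The restriction is thus negative definite for large $j$. By the Courant–Fischer theorem, $\lambda_{r+1}(M(y_j+\tau_jg))<0$, contradicting (a). ∎

## 4 The complexity of testing positive definiteness

The class $\forall\mathbb R$ consists of the problems reducible in polynomial time to deciding universal sentences over the reals. It contains coNP.

**Theorem 4.** *Given rational data for (3) and a rational minimizer $\bar y$, deciding whether $\partial^2\varphi(\bar y)$ is positive definite is $\forall\mathbb R$-complete, for both (1) and (2). This remains true when $s=c=\delta=1$, $k=2$, and the original problem has a nonempty bounded solution set.*

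*Proof.* For membership we use a standard device, as in [5]. Let $B(\varepsilon)$ be the assertion that some $y,y'$ within distance $\varepsilon$ of $\bar y$ satisfy

$$\langle\nabla\varphi(y)-\nabla\varphi(y'),y-y'\rangle<\varepsilon\|y-y'\|^2.$$

This is an existential formula of polynomial size, because $\Pi(M)=PP^T$ whenever $M=PP^T-QQ^T$ and $P^TQ=0$. It is monotone in $\varepsilon$, and positive definiteness fails exactly when it holds for all $\varepsilon>0$.

Quantifier elimination [4, Chapter 14] describes $B$ by univariate integer polynomials of singly exponential degree and bit size. Their positive roots exceed $\varepsilon_0=2^{-2^e}$ for some polynomially bounded $e$. It therefore suffices to test $B(\varepsilon_0)$, and $\varepsilon_0$ can be defined by $e$ squarings. This proves membership.

For hardness, let $a_1,\dots,a_t$ be homogeneous integer polynomials in $z\in\Re^l$, of degrees between one and four. Deciding that they have no common nonzero real root is $\forall\mathbb R$-hard, by Schaefer [18]. Put

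$$\pi(z)=\sum_ia_i(z)^2-\|z\|^{10}.$$

If there is such a root, then $\pi<0$ along the ray through it. Otherwise $\sum_i a_i(z)^2\ge\mathrm{const}\cdot\|z\|^8$ on the unit ball, with a positive constant. Thus there is no such root exactly when $\pi\ge0$ near $0$.

We realize $\pi$ as a Schur complement of a symmetric pencil, a construction familiar from [11]. Let $v(z)\in\Re^\nu$ list the monomials of degrees one to nine, with the linear ones first. Their number $\nu$ is polynomial in $l$. Write each nonlinear monomial as a variable times a monomial of lower degree. These relations give a unipotent matrix $F(z)$, affine in $z$, with

$$F(0)=I,\qquad F(z)v(z)=w(z):=(z;0).$$

All monomials of $\pi$ have degree between two and ten. Hence $\pi(z)=-2g(z)^Tv(z)$ for a vector $g(z)$ of rational linear forms. Set

$$R(z)=\begin{bmatrix}0&g(z)^T&w(z)^T\\g(z)&0&F(z)^T\\w(z)&F(z)&0\end{bmatrix}.$$

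The lower right $2\nu\times2\nu$ block has $\nu$ positive and $\nu$ negative eigenvalues. Its Schur complement is $-2g^TF^{-1}w=\pi(z)$.

Take $m=l+1$, $s=1$ and $y=(z,\eta;\xi)$. With $e_0$ the first coordinate vector, define

$$G(y)=I_2\otimes R(z)+\begin{bmatrix}\xi&\eta\\\eta&-\xi\end{bmatrix}\otimes e_0e_0^T,\qquad\widehat{\mathscr A}^*y=G(y)-G(0).$$

For (2), take $\sigma=1$, $C=I$ and $X=I+G(0)$, so that $W(y)=G(y)$. The eigenvalues of $G(0)$ are $0$ and $\pm1$. Hence $\Pi(G(0))=(G(0)+G(0)^2)/2$ is rational, and the choice $\widehat b=\widehat{\mathscr A}\,\Pi(G(0))$ makes $\bar y=0$ a minimizer.

The kernel of $G(0)$ is spanned by the two copies of $e_0$. So $k=2$, $r=2\nu$, and $L$ is the space of traceless matrices. The space $N$ is the $\xi$-axis, and condition (b) of Theorem 3 holds. The Schur complement of $G(y)$ onto the two kernel coordinates is

$$\pi(z)I_2+\begin{bmatrix}\xi&\eta\\\eta&-\xi\end{bmatrix}.$$

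By additivity of inertia, $\lambda_{r+1}(G(y))\ge0$ exactly when $\pi(z)+\sqrt{\xi^2+\eta^2}\ge0$. Theorem 3 now shows that $\partial^2\varphi(0)$ is positive definite if and only if $\pi\ge0$ near $0$.

For (1), keep $\widehat{\mathscr A}^*$ and $\widehat b$, and take $\sigma=1$, $\rho=2$, $C=0$ and $X=2I+G(0)$. Near $y=0$ the matrix $W(y)=2I+G(y)$ is positive definite, and its soft thresholding is $\Pi(G(y))$. So $\varphi$ is locally the same function, with the same $k$, $c$ and $\delta$. In both cases the original problem is feasible and coercive on its feasible set. ∎

## 5 Examples

### 5.1 Example 1: Instances attaining the Radon–Hurwitz bound

Let $k$ be even. The Radon–Hurwitz construction gives a space $\mathscr H$ of real $(k/2)\times(k/2)$ matrices, of dimension $\mathrm{RH}(k/2)$, whose members are multiples of orthogonal matrices. As in [2], put

$$N_0=\left\{\begin{bmatrix}tI&A\\A^T&-tI\end{bmatrix}:\ t\in\Re,\ A\in\mathscr H\right\}.$$

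The square of each nonzero member is a positive multiple of $I$. For odd $k\ge3$, let $N_0$ be spanned by $\mathrm{Diag}(k-1,-1,\dots,-1)$. In both cases $\dim N_0=\mathrm{RH}(k/2)+1$, and the nonzero members are traceless and nonsingular.

Let $\mathscr B^*$ be an isomorphism onto $N_0$. Let $\mathscr A^*$ be an isomorphism onto a complement of $N_0$ in the traceless symmetric matrices, and put $\widehat b=0$. For (1), take $p=q=k$, $C=0$ and $X=\rho\sigma I$. For (2), take $n=k$, $C=I$ and $X=\sigma I$. Then

$$\bar y=0,\qquad\overline X=0,\qquad L^\perp=\operatorname{span}\{I\},\qquad\delta=\mathrm{RH}(k/2)+1.$$

A traceless symmetric matrix has a nonnegative eigenvalue, so condition (a) of Theorem 3 holds. Condition (b) holds by the choice of $N_0$. Thus $\partial^2\varphi(0)$ is positive definite, which completes the proof of Theorem 2.

These instances also show that three other statements cannot be improved.

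1. They satisfy $\|X-\overline X\|_2=\sigma\gamma$, so the constant in (10) is sharp.
2. Replacing $(X,C)$ by $(0,C-X/\sigma)$ leaves $\varphi$ unchanged. The new solution set contains the ray $\{tI:t\ge0\}$, and the exact PPA started at $0$ stays there. The converse then fails at every iteration, so Theorem 1 needs boundedness.
3. Deleting $c-1$ rows of $\mathscr A$ raises the codimension to $c$ and preserves $\delta$. It restricts $\varphi$ to a subspace, so it also preserves local strong convexity. When $k$ is a power of two, $\delta\ge2\log_2k-1$. Hence the order $\log k$ in (12) is attained along powers of two for every fixed $c\ge1$.

### 5.2 Example 2: Gaussian semidefinite problems

When $c$ is unrestricted, a large defect needs no algebraic structure. Consider (2) with $C=0$ and $\widehat{\mathscr A}^*y=\sum_iy_iG_i$, where the $G_i$ are independent GOE matrices with off-diagonal variance $1/n$. The next estimate is a spectral counterpart of the bounds for random ReLU layers in [10].

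**Proposition 2.** *There is an absolute constant $\varepsilon>0$ such that, for $n$ large and $m+s\le\varepsilon n^2$, the following holds with probability at least $1-e^{-\varepsilon n^2}$. For all $X\succeq0$, $\sigma>0$, $y$ and $\mathscr V\in\partial^2\varphi(y)$,*

$$\varepsilon\sigma nI\preceq\mathscr V-T\preceq4\sigma nI.$$

*Proof.* Outside an event of probability $e^{-\Omega(n^2)}$, the standard bound for Gaussian matrices gives $\|\widehat{\mathscr A}^*h\|\le2\sqrt n\|h\|$ for all $h$. This proves the upper bound.

For a fixed unit vector $h$, the matrix $\widehat{\mathscr A}^*h$ is again GOE. By Wigner's theorem, the Euclidean distance from its vector of eigenvalues to the vector of semicircle quantiles has mean $o(\sqrt n)$. By the Hoffman–Wielandt inequality, this distance is $\sqrt{2/n}$-Lipschitz in the underlying standard Gaussian variables.

Fix a small $\eta>0$. Apply Gaussian concentration on an $(\eta/6)$-net of the unit sphere, of size at most $(1+12/\eta)^{m+s}$. For small $\varepsilon$, with the stated probability, the distance is at most $\eta\sqrt n$ for all unit $h$. If $\eta$ is small enough, every such $\widehat{\mathscr A}^*h$ therefore has

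- at least $n/3$ eigenvalues above $1/10$;
- at most $n/12$ eigenvalues in $[-1/10,1/10]$;
- at most $n/12$ eigenvalues below $-3$.

Let $y\ne0$. Since $W(y)\succeq\sigma\widehat{\mathscr A}^*y$, at least $n/3$ eigenvalues of $W(y)$ exceed $\sigma\|y\|/10$, and at least $11n/12$ are no smaller than $-3\sigma\|y\|$. Call these index sets $J_1$ and $J_2$. On $J_1\times J_2$ the weights $\omega$ are at least $1/31$.

For a unit vector $h$, write $H=\widehat{\mathscr A}^*h$ in an eigenbasis of $W(y)$. It has at least $11n/12$ singular values above $1/10$. Its $J_1\times J_2$ submatrix is obtained by deleting at most $2n/3$ rows and $n/12$ columns. By interlacing, the submatrix retains at least $n/6$ singular values above $1/10$. Hence

$$\mathscr V_y^0-T\succeq\frac{\sigma n}{18600}I\qquad(y\ne0).$$

Integrating as in Proposition 1, we see that $\varphi(y)-\frac12\langle y,Ty\rangle$ is strongly convex with this modulus. The lower bound follows. ∎

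In particular, let $X\succeq0$ have rank $r$ and put $\widehat b=\widehat{\mathscr A}X$. Then $\bar y=0$, $\overline X=X$ and $\delta\ge s-nr$. For $m=0$, $s=\lfloor\varepsilon n^2\rfloor$ and $r=o(n)$, every element of the exact generalized Hessian has condition number bounded by an absolute constant. Yet the element $\mathscr V^0$ of the substitute has a kernel of dimension $(1-o(1))s$.

## 6 Conclusion

Near a nonempty bounded solution set, the equivalence in [13] holds for Clarke's generalized Hessian itself, and the Newton matrix chosen there is the least element of that set at the minimizer of the subproblem. Elsewhere, a positive definite generalized Hessian can coexist with degeneracy, and recognizing this is $\forall\mathbb R$-complete. For fixed codimension $c$, the defect is at most logarithmic in the multiplicity $k$, and for $c=1$ its maximum is given by the Radon–Hurwitz function. We have not determined the exact maximum for $c\ge2$. In particular, we do not know whether (12) can be improved to $O(c+\log k)$.
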